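\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{A short classification of extremals in a simplified Goddard model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the vertical flight of a rocket to a maximal height in a fixed time, with bounded thrust and limited fuel. The mass does not enter the acceleration, gravity is constant and weaker than the full thrust, and the resistance is an increasing function of the velocity, strictly convex for ascent and strictly concave for descent. Dmitruk and Samylovskiy listed five possible types of Pontryagin extremals in this model and excluded the type with four boundary arcs for a quadratic resistance. We derive both results from one identity, a form of the energy conservation law. The argument applies to every resistance in their class and leaves only the bang-bang and bang-singular-bang types. We also show that the extremal is unique, and hence globally optimal.
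\end{abstract}

\section{Introduction}

The subject of this note is the optimal control problem
\begin{equation}\label{probl}
\left\{
\begin{aligned}
&\dot s=x, &&\quad s(0)=0, &&\quad s(T)\to\max,\\
&\dot x=u-\varphi(x)-g, &&\quad x(0)=0, &&\quad x(T)\ \text{is free},\\
&\dot m=-u, &&\quad m(0)=m_0, &&\quad m(T)\ge m_T,\\
&0\le u\le 1.
\end{aligned}
\right.
\end{equation}
The variables $s,x,m$ are the height, velocity and mass of a rocket, the thrust $u$ is a measurable function, and the time $T$ is fixed. Throughout, we work in the setting of Dmitruk and Samylovskiy \cite{DS}:
\begin{enumerate}[-]
\item the resistance $\varphi$ is of class $C^1$, with $\varphi(0)=0$ and $\varphi'>0$;
\item for $x\ne0$ the derivative $\varphi''(x)$ exists and has the sign of $x$;
\item the gravity satisfies $0<g<1$;
\item the fuel supply $\Delta m=m_0-m_T$ satisfies $0<\Delta m<T$.
\end{enumerate}
(For $\Delta m\ge T$ full thrust is admissible at all times and the problem is trivial.) The velocity may have either sign, and $\varphi$ need not be odd.

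Problem (\ref{probl}) is Goddard's problem \cite{Goddard} with the mass removed from the equation of motion. Its horizontal version, $g=0$, was solved in \cite{DS0}. According to \cite[Section 5]{DS}, the successive values of an extremal control in (\ref{probl}) must form one of the sequences
\[
\begin{gathered}
\text{Ia: }(1,0),\qquad \text{Ib: }(1,u_{sing},0),\\
\text{IIa: }(0,1,0),\qquad \text{IIb: }(0,1,u_{sing},0),\qquad \text{III: }(1,0,1,0),
\end{gathered}
\]
where $u_{sing}$ denotes a singular control. That list is obtained by dividing the range of three parameters into several dozen cases. Theorem 6.1 of \cite{DS} then excludes type III for a quadratic resistance, by a study of the second derivative of the costate and of several discriminants. Uniqueness and optimality of extremals are left open there. The same authors later announced a synthesis for a variant with a constrained time interval \cite{DS2}. We have not seen the full text of that work, so its conclusions may overlap with ours.

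We prove that only types Ia and Ib occur (Theorem \ref{main}), which contains both results of \cite{DS}. In that paper the constancy of the Pontryagin function is applied at the zeros of the switching function, and the constant is treated as a parameter. We evaluate the constant at $t=T$ and apply the law at every $t$. This gives a function of the velocity alone that is nonnegative along the trajectory and vanishes exactly at the zeros of the switching function. Its shape forces all these zeros to occur at one velocity, and the classification follows.

Expressing the costate through the velocity by means of this law is a familiar device in the optimal control of trains; see \cite{ADO,AHPVZ} for that theory. The only outside result used for the classification is the maximum principle. Section \ref{uniq}, which is not needed for the classification, adds Filippov's existence theorem and settles uniqueness and optimality.

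\section{Preliminaries}

Put $f=\varphi+g$, so that $\dot x=u-f(x)$. The derivative $f'=\varphi'$ strictly decreases on $]-\infty,0]$ and strictly increases on $[0,\infty[$. We begin with an elementary bound, also noted in \cite{DS}.

\begin{lemma}\label{bound}
Along any trajectory, $0<f(x(t))<1$. In particular, $x$ strictly increases on an interval where $u=1$ and strictly decreases on an interval where $u=0$.
\end{lemma}

\begin{proof}
Let $A(t)=\int_0^t f'(x(\tau))\,d\tau$. The functions $e^Af(x)$ and $e^A(1-f(x))$ start at the positive values $g$ and $1-g$. Their derivatives $e^Af'(x)u$ and $e^Af'(x)(1-u)$ are nonnegative.
\end{proof}

\section{Maximum principle for problem (\ref{probl})}

The costates of $s$ and $m$ are constants, which we denote by $\alpha_0$ and $\alpha$. With $\psi$ for the costate of $x$, the Pontryagin function is
\[
H=\alpha_0x-\psi f(x)+(\psi-\alpha)u .
\]
The maximum principle (MP) \cite{PBGM} states that for an optimal process there are $\alpha_0,\alpha\ge0$, not both zero, and $\psi\in C^1[0,T]$ such that
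\begin{enumerate}[(a)]
\item $\alpha\,(m(T)-m_T)=0$;
\item $\dot\psi=-\alpha_0+\psi f'(x)$ and $\psi(T)=0$;
\item almost everywhere, $u=1$ if $\psi>\alpha$, and $u=0$ if $\psi<\alpha$;
\item $H$ is constant almost everywhere along the process.
\end{enumerate}
An \emph{extremal} is an admissible process for which such multipliers exist. Controls that agree almost everywhere are identified.

\section{Analysis of the maximum principle}

Fix an extremal and its multipliers. By (b),
\[
\psi(t)=\alpha_0\int_t^T e^{A(t)-A(\tau)}\,d\tau .
\]
If $\alpha_0=0$, then $\psi\equiv0<\alpha$ and $u\equiv0$, contrary to (a). So we normalize $\alpha_0=1$, and then $\psi>0$ on $[0,T[$. If $\alpha=0$, then $u\equiv1$, contrary to $\Delta m<T$. Hence
\begin{equation}\label{fuel}
\alpha>0,\qquad \int_0^Tu\,dt=\Delta m>0 .
\end{equation}

The set $M=\{t:\psi(t)=\alpha\}$ is compact and does not contain $T$. It is nonempty, since otherwise $\psi<\alpha$ everywhere and $u\equiv0$. On an interval disjoint from $M$ the control is identically $0$ or identically $1$, so $x$ is strictly monotone there.

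\subsection*{The energy identity}

Write $x_T=x(T)$. By (c) and (d), the continuous function $x-\psi f(x)+\max(\psi-\alpha,0)$ is constant. Since $\psi(T)=0<\alpha$, the constant is $x_T$. In terms of the function
\[
F(y)=\alpha f(y)-y+x_T
\]
this reads
\[
F(x(t))=
\begin{cases}
(\psi(t)-\alpha)\,\bigl(1-f(x(t))\bigr), & \psi(t)\ge\alpha,\\[2pt]
(\alpha-\psi(t))\,f(x(t)), & \psi(t)\le\alpha .
\end{cases}
\]
Lemma \ref{bound} now gives the fact on which everything rests:
\begin{equation}\label{key}
F(x(t))\ge0\ \text{ on } [0,T],\ \text{ with equality exactly for } t\in M.
\end{equation}

\begin{lemma}\label{one}
The velocity takes a single value $v$ on $M$. If $\alpha f'(v)=1$, then $v>0$.
\end{lemma}

\begin{proof}
Let $v$ be the least value of $x$ on $M$. Then $F(v)=0$, that is,
\begin{equation}\label{xT}
x_T=v-\alpha f(v)<v .
\end{equation}
Note that $F'=\alpha f'-1$ strictly decreases on $]-\infty,0]$ and strictly increases on $[0,\infty[$. If $F'(v)=0$ and $v\le0$, then $F'>0$ to the left of $v$. This gives $F(x_T)<0$, contrary to (\ref{key}), and proves the second assertion.

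Suppose that $x$ takes a value $w>v$ on $M$. By continuity it takes every value in $[x_T,w]$, so $F\ge0$ on this segment. The interior zero $v$ is therefore a minimum of $F$, whence $F'(v)=0$ and $v>0$. But then $F'>0$ to the right of $v$, and $F(w)>0$, contrary to (\ref{key}).
\end{proof}

\section{Classification of trajectories}

\begin{theorem}\label{main}
Under the assumptions of Section 1, every extremal of problem (\ref{probl}) has the control
\[
u=(1,\,f(v),\,0)\quad\text{on}\quad ]0,t_1[,\ \ ]t_1,t_2[,\ \ ]t_2,T[,
\]
where $0<t_1\le t_2<T$, the velocity on $[t_1,t_2]$ is a constant $v>0$, and
\begin{equation}\label{t2}
t_2=t_1+\frac{\Delta m-t_1}{f(v)} .
\end{equation}
Thus it is of type Ia $(t_1=t_2)$ or Ib $(t_1<t_2)$. Moreover, $\alpha\varphi'(v)\le1$, with equality for type Ib.
\end{theorem}

\begin{proof}
The set $M$ has no gaps: across a gap $x$ would be strictly monotone, while by Lemma \ref{one} it equals $v$ at both ends. So $M=[t_1,t_2]$ with $t_2<T$. On $]t_2,T]$ we have $\psi<\alpha$, hence $u=0$ there and $\alpha f'(v)-1=\dot\psi(t_2)\le0$. Before $t_1$ the control is identically $0$ or identically $1$.

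If $t_1=t_2$, then (\ref{fuel}) forces $t_1>0$ and $u=1$ on $]0,t_1[$, so $v>0$.

If $t_1<t_2$, then $\dot\psi=\dot x=0$ on $]t_1,t_2[$, which gives $\alpha f'(v)=1$ and $u=f(v)$ there. By Lemma \ref{one}, $v>0=x(0)$. Hence again $t_1>0$ and $u=1$ on $]0,t_1[$.

Finally, (\ref{t2}) is the fuel balance (\ref{fuel}).
\end{proof}

\begin{corollary}\label{cor}
Under the same assumptions, no trajectory of type IIa, IIb or III satisfies the MP. In particular, type III is impossible for the quadratic resistance $\varphi(x)=kx+\frac b2\,x|x|$ with $k,b>0$.
\end{corollary}

\begin{proof}
In each of these types an arc with $u=0$ precedes an arc with $u=1$, which Theorem \ref{main} forbids. The quadratic resistance has $\varphi'(x)=k+b|x|$ and so satisfies our assumptions.
\end{proof}

The last assertion of the corollary is Theorem 6.1 of \cite{DS}.

\begin{rem}
For type III as it is described in \cite{DS}, property (\ref{key}) alone suffices. There $\psi$ crosses the level $\alpha$ at times $\tau_1<\tau_2<\tau_3$, the thrust is full on $]\tau_2,\tau_3[$, and $\psi<\alpha$ after $\tau_3$. From $F(x(\tau_2))=0$ and Lemma \ref{bound} we get $x_T<x(\tau_2)<x(\tau_3)$. So the last arc passes through the velocity $x(\tau_2)$ once more, and at that moment $\psi=\alpha$ by (\ref{key}), a contradiction.
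\end{rem}

\begin{rem}
The scheme at the end of \cite[Section 5]{DS} lists the possible types for various ranges of $g$ and $\alpha$. It allows type Ia in every range. It drops type Ib only when $\alpha\varphi'(0)\ge1$ or $\alpha\varphi'(x_{max})\le1$, where $f(x_{max})=1$. (In its case III.1.a the latter follows from the relation $x_{max}<-x_{min}$ adopted there, where $f(x_{min})=0$.) These exclusions are contained in Theorem \ref{main}, because for type Ib we have $0<v<x_{max}$ and $\alpha\varphi'(v)=1$.
\end{rem}

\section{Uniqueness and optimality of the extremal}\label{uniq}

Let $\xi(t)$ be the velocity produced by $u\equiv1$, and put $\bar v=\xi(\Delta m)$. By Theorem \ref{main}, an extremal is determined by the number $v=\xi(t_1)\in\,]0,\bar v]$, and it is of type Ia exactly when $v=\bar v$. Denote by $\bar x_T$ the terminal velocity for the control $(1,0)$ that switches at $t=\Delta m$. Finally, put
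\[
N(v)=v-\frac{f(v)}{f'(v)},\qquad v>0 .
\]
The same expression is known in train control as the speed at which braking begins; see \cite{AHPVZ}. Since $N'=ff''/(f')^2>0$, the function $N$ strictly increases.

\begin{theorem}\label{unique}
Under the assumptions of Section 1, problem (\ref{probl}) has exactly one extremal, and it is the unique globally optimal process. It is of type Ia if $\bar x_T\ge N(\bar v)$, and of type Ib otherwise.
\end{theorem}

\begin{proof}
The control $u\equiv0$ is admissible. The trajectories are uniformly bounded, by Lemma \ref{bound} and the inequality $f'\ge f'(0)>0$. The dynamics is affine in $u$, the control set is a segment, and the terminal constraint is closed. Under these conditions Filippov's theorem \cite{Filippov} provides an optimal process. Every optimal process is an extremal, so the first assertion will follow once we show that there is at most one extremal.

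Consider any process with a control of the form given in Theorem \ref{main}, extremal or not. Integrating $\dot x/f(x)=u/f(x)-1$ over $[0,T]$ and using (\ref{t2}), we get
\begin{equation}\label{mono}
\int_0^{x_T}\frac{dy}{f(y)}=\int_0^{\Delta m}\frac{d\mu}{f\bigl(\min(\xi(\mu),v)\bigr)}-T .
\end{equation}
Hence, among such processes, $x_T$ is a nonincreasing function of $v$. For an extremal, (\ref{xT}) and the last assertion of Theorem \ref{main} give
\[
x_T\ge N(v),\quad\text{with equality if } v<\bar v .
\]
If two extremals had parameters $v<v^*\le\bar v$ and terminal velocities $x_T$ and $x_T^*$, we would obtain
\[
x_T=N(v)<N(v^*)\le x_T^*\le x_T ,
\]
which is absurd. So the extremal is unique.

If it is of type Ia, then $\bar x_T=x_T\ge N(\bar v)$. If it is of type Ib, then $\bar x_T\le x_T=N(v)<N(\bar v)$.
\end{proof}

\section{Conclusion}

Under the assumptions of Section 1, the energy conservation law, with its constant evaluated at the final time, shows that all switchings take place at one velocity. This replaces both the partition of the parameters and the computations for the quadratic resistance in \cite{DS}, and it reduces the five candidate types to two. The remaining extremal is unique and globally optimal. Its type is decided by one inequality in the data of the problem, and in the singular case its constant velocity $v$ is found from (\ref{mono}) with $x_T=N(v)$.

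\end{document}
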